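# Recovering Projected Softmax Classifiers without Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random projection makes a softmax layer with very many classes cheaper to train. Yuan, Guo, Yu, Wang and Yang showed that the full classifier can be recovered from the projected one with relative error $\epsilon/(1-\epsilon)$. However, the established argument for this guarantee compares two dual problems, and its explicit constant comes from a Wishart tail bound that depends on Lieb's concavity theorem and on counting Gaussian pairings. We give a complete proof of about one page that needs none of these. The recovered and original classifiers satisfy almost the same stationarity equation, so monotonicity of the gradient compares them directly. The probability estimate reduces to the scalar inequality $\psi''\le\psi'$ and the moment generating function of a chi-square variable. The proof also extends the range of $\epsilon$ from $(0,1/2]$ to $(0,1)$ and improves the constant from $1/4$ to $1/3$.

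**Keywords:** random projection, extreme classification, recovery error, Wishart matrices

## 1 Introduction

A softmax layer with $d$ features and $C$ classes has $dC$ parameters, which can dominate a network when $C$ is in the millions. Yuan et al. [13] project the features to dimension $m$, train the smaller layer, and then build a full classifier $\widetilde W$ from its loss gradients. Their main guarantee [13, Theorem 1] compares $\widetilde W$ with the optimal full classifier $W^*$. If the feature matrix has rank $r$ and $0<\epsilon\le 1/2$, then with probability at least $1-\delta$,

$$
\|\widetilde W-W^*\|_F\le\frac{\epsilon}{1-\epsilon}\|W^*\|_F
\qquad\text{whenever}\qquad
m\ge\frac{(r+1)\log(2r/\delta)}{c_0\epsilon^2},
\tag{1}
$$

for an absolute constant $c_0\ge1/4$. This theorem is our subject; their separate result on parallel training is not considered. Earlier work on its deterministic and probabilistic halves is reviewed next.

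### 1.1 Duality-based Methods

The closest earlier work is by Zhang, Mahdavi, Jin, Yang and Zhu [14], who introduced the recovery rule and proved (1) for binary classification. Theirs is the simplest proof we know. They conjugate the loss, relate each primal problem to its dual, compare the two dual objectives by concavity, and change variables through a singular value decomposition. Yuan et al. set up the same dual framework for many classes. They defer the proof to a supplement, which we have not consulted.

Lacotte and Pilanci [9] point out that this kind of recovery is one gradient step from the lifted low-dimensional solution. We use that description, although their own analysis also goes through Fenchel duality.

### 1.2 Concentration Methods

The argument of [14] ends by invoking a spectral bound for a Wishart matrix, and most of the difficulty lies there. Zhu [15], refining Gittens and Tropp [6], proves such a bound with the required constant. He estimates all moments of $gg^\top-I$, for a Gaussian vector $g$, by counting pairings in Isserlis' formula. He then applies Tropp's matrix Bernstein method [12], which rests on Lieb's concavity theorem [10].

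The earlier method of Ahlswede and Winter [1] removes one summand at a time from a trace exponential, using the Golden–Thompson inequality [7,11]; see [5] for a survey. Covering arguments and Gaussian comparison [3] give the better order $(r+\log(1/\delta))/\epsilon^2$ for large $r$, but their standard constants do not give (1) for small $r$.

### 1.3 Challenges

A simpler proof has two things to address.

1. **Dual variables.** The classifier $\widetilde W$ is defined through a dual solution and in general minimizes neither training objective.
2. **Explicit constants.** The threshold in (1) must hold for every rank, including $r=1$. Quoting a Wishart bound would only move this work elsewhere.

### 1.4 Our Contributions

1. We derive the deterministic error bound from one use of gradient monotonicity, with no conjugate function or dual problem.
2. We prove the spectral bound from calculus. Its summands have rank one, so a scalar differential inequality replaces the general trace theorems. They are also rotation invariant, so no matrix moments need to be estimated.
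3. We obtain the error bound in (1) for all $0<\epsilon<1$ under the weaker condition $m\ge2(r+2)\log(2r/\delta)/\epsilon^2$.

## 2 Proposed Approach

We first fix the setting, then reduce recovery to a condition on eigenvalues, and finally bound the probability that this condition fails. All proofs are given in full in the supplement below.

### 2.1 Problem with Projected Softmax Layer

Fix a feature extractor $f$ and examples $(\mathbf x_i,y_i)$, $i=1,\dots,n$. Let $X=(f(\mathbf x_1),\dots,f(\mathbf x_n))\in\mathbb R^{d\times n}$ have rank $r\ge1$. Let each $\ell_{y_i}:\mathbb R^C\to\mathbb R$ be convex and differentiable, as is the softmax loss $\ell_y(\mathbf o)=\log\sum_c e^{o_c}-o_y$. For $W\in\mathbb R^{d\times C}$, the total loss and its gradient are

$$
F(W)=\sum_{i=1}^n\ell_{y_i}\big(W^\top f(\mathbf x_i)\big),
\qquad
\nabla F(W)=\sum_{i=1}^n f(\mathbf x_i)\,\nabla\ell_{y_i}\big(W^\top f(\mathbf x_i)\big)^\top .
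\tag{2}
$$

Draw $R\in\mathbb R^{d\times m}$ with independent $N(0,1)$ entries and put $S=R/\sqrt m$. The projected features are $S^\top f(\mathbf x_i)$. For $\lambda>0$, the original and projected classifiers are the unique minimizers

$$
W^*=\operatorname*{argmin}_{W\in\mathbb R^{d\times C}}\ \frac\lambda2\|W\|_F^2+F(W),
\qquad
\widehat W^*=\operatorname*{argmin}_{\widehat W\in\mathbb R^{m\times C}}\ \frac\lambda2\|\widehat W\|_F^2+F(S\widehat W).
\tag{3}
$$

Let $\widehat\Theta^*\in\mathbb R^{C\times n}$ have columns $\nabla\ell_{y_i}(\widehat W^{*\top}S^\top f(\mathbf x_i))$, the loss gradients at the projected scores. The recovered classifier is

$$
\widetilde W=-\frac1\lambda X\widehat\Theta^{*\top}=-\frac1\lambda\nabla F(S\widehat W^*).
\tag{4}
$$

The normalizations are those of equations (2)–(4) and Theorem 1 of [13]. The matrix $\widehat\Theta^*$ is called the dual solution there, but we use only the formula by which it is computed.

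### 2.2 Solving Recovery Problem by Monotonicity

Stationarity in the second problem of (3) gives $\widehat W^*=-\lambda^{-1}S^\top\nabla F(S\widehat W^*)=S^\top\widetilde W$. Substituting this into (4), and writing down stationarity in the first problem, we get

$$
\lambda\widetilde W=-\nabla F(SS^\top\widetilde W),
\qquad
\lambda W^*=-\nabla F(W^*).
\tag{5}
$$

These equations differ only in the factor $SS^\top$, which matters only on the span of the features. Let the columns of $U\in\mathbb R^{d\times r}$ be an orthonormal basis of that span, and define

$$
A=U^\top SS^\top U=\frac1m\sum_{j=1}^m g_jg_j^\top .
\tag{6}
$$

Here $g_1,\dots,g_m$ are the columns of $U^\top R$, so they are independent $N(0,I_r)$ vectors.

**Proposition 1.** *Let $0<\epsilon<1$. If every eigenvalue of $A$ lies in $[1-\epsilon,\,1/(1-\epsilon)]$, then $\|\widetilde W-W^*\|_F\le\frac{\epsilon}{1-\epsilon}\|W^*\|_F$.*

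**Remarks:** The interval is wider than the interval $[1-\epsilon,1+\epsilon]$ used in [14]. The extra room makes the upper and lower tail estimates reduce to the same integral.

### 2.3 Bounding the Spectrum with Rank-One Updates

The following lemma controls the effect of one summand in (6).

**Lemma 1.** *For every real symmetric matrix $H$, unit vector $u$ and $s\in\mathbb R$,*

$$
\operatorname{tr}e^{H+suu^\top}\le\operatorname{tr}e^H+(e^s-1)\,u^\top e^Hu .
$$

Applying it $m$ times bounds both ends of the spectrum.

**Proposition 2.** *Let $0<\epsilon<1$. The probability that $A$ has an eigenvalue outside $[1-\epsilon,\,1/(1-\epsilon)]$ is at most $2r\exp\big(-\frac{m\epsilon^2}{2(r+2)}\big)$.*

**Remarks:** Neither statement is new. Lemma 1 is the rank-one case of the Golden–Thompson inequality, and Proposition 2 also follows from the bounds stated in [15, Remark 2]. Our aim is a short direct derivation. The iteration is that of Ahlswede and Winter [1]. The estimate $\psi''\le\psi'$ behind Lemma 1 is a special case of the familiar upper bound on the Duhamel two-point function (see [4]), and here it takes one line.

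Together, the two propositions give the recovery theorem.

**Theorem 1.** *Let $0<\epsilon<1$ and $0<\delta<1$, and suppose that*

$$
m\ge\frac{2(r+2)\log(2r/\delta)}{\epsilon^2}.
\tag{7}
$$

*Then, with probability at least $1-\delta$,*

$$
\|\widetilde W-W^*\|_F\le\frac{\epsilon}{1-\epsilon}\|W^*\|_F .
$$

*In particular, (1) holds with $c_0=1/3$, and hence with $c_0=1/4$.*

**Remarks:** As in the recovery problem of [13], the features are fixed and the probability is over $R$. The good event involves only $U^\top R$. On it, the bound holds simultaneously for all labels, numbers of classes, convex differentiable losses, values of $\lambda$, and feature matrices with columns in the range of $U$.

## 3 Comparison with the Earlier Proof

Table 1 compares the two arguments, including the results on which they depend.

**Table 1.** Ingredients of the recovery guarantee.

| Step | Earlier proof [14,15] | This proof |
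|---|---|---|
| Describing $\widetilde W$ | Conjugate losses, two dual problems and primal–dual relations | Stationarity, equation (5) |
| Comparing it with $W^*$ | Two estimates of a dual objective | Monotonicity of $\nabla F$ |
| Summing random matrices | Matrix Bernstein method, from Lieb's theorem | $\psi''\le\psi'$, from Jensen's inequality |
| Handling one summand | Bounds on all matrix moments by counting pairings | $\mathbb E e^{t\chi_r^2}=(1-2t)^{-r/2}$ |
| Range of $\epsilon$ | $(0,1/2]$ | $(0,1)$ |
| Coefficient of $\log(2r/\delta)/\epsilon^2$ | $4(r+1)$ | $2(r+2)$ |

## 4 Conclusion

We proved the recovery guarantee for projected softmax classifiers, in a slightly stronger form, without duality and without quoting a concentration or trace inequality. Convexity of the loss supplies the error bound, and a one-variable calculation supplies the probability estimate.

## Supplement

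### A.1 Proof of Proposition 1

Since $F$ is convex, $\langle\nabla F(P)-\nabla F(Q),\,P-Q\rangle\ge0$ for all $P,Q$, in the Frobenius inner product. By (5),

$$
\langle\widetilde W-W^*,\ SS^\top\widetilde W-W^*\rangle\le0 .
$$

By (2) and (5), the columns of $W^*$ and $\widetilde W$ lie in the range of $U$. Write $W^*=UV$ and $\widetilde W-W^*=UD$. The inequality becomes $\langle D,\,A(V+D)-V\rangle\le0$, which is the inequality reached in [14] through the dual problems. Equivalently,

$$
\|A^{1/2}D\|_F^2\le\big\langle A^{1/2}D,\ (A^{-1/2}-A^{1/2})V\big\rangle .
$$

On $[1-\epsilon,\,1/(1-\epsilon)]$, the function $a^{-1/2}-a^{1/2}$ decreases from $\epsilon/\sqrt{1-\epsilon}$ to $-\epsilon/\sqrt{1-\epsilon}$. Hence, by Cauchy–Schwarz,

$$
\sqrt{1-\epsilon}\,\|D\|_F\le\|A^{1/2}D\|_F\le\frac{\epsilon}{\sqrt{1-\epsilon}}\|V\|_F .
$$

This is the claim, because $\|D\|_F=\|\widetilde W-W^*\|_F$ and $\|V\|_F=\|W^*\|_F$. ∎

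### A.2 Proof of Lemma 1

Put $K=H+suu^\top$ and $\psi(s)=\operatorname{tr}e^K$. The usual formula for differentiating an exponential [2] reads $\frac{d}{ds}e^K=\int_0^1e^{\tau K}uu^\top e^{(1-\tau)K}\,d\tau$. It gives

$$
\psi'(s)=u^\top e^Ku,
\qquad
\psi''(s)=\int_0^1\big(u^\top e^{\tau K}u\big)\big(u^\top e^{(1-\tau)K}u\big)\,d\tau .
$$

In an orthonormal eigenbasis of $K$, the squared coordinates of $u$ sum to one. Concavity of $x^\tau$ therefore gives $u^\top e^{\tau K}u\le(u^\top e^Ku)^\tau$ for $0\le\tau\le1$. Applying this to both factors yields $\psi''\le\psi'$.

Thus $e^{-s}\psi'(s)$ is nonincreasing, and $\psi'(s)-e^s\psi'(0)$ is nonnegative for $s\le0$ and nonpositive for $s\ge0$. So $\psi(s)-e^s\psi'(0)$ is largest at $s=0$, that is, $\psi(s)\le\psi(0)+(e^s-1)\psi'(0)$. ∎

### A.3 Proof of Proposition 2

Let $g\sim N(0,I_r)$ and $t<1/2$. The direction $u=g/\|g\|$ is independent of $\|g\|$. Moreover, $\mathbb E\,uu^\top=I/r$ and $\mathbb E\,e^{t\|g\|^2}=(1-2t)^{-r/2}$. For fixed symmetric $H$, Lemma 1 with $s=t\|g\|^2$ therefore gives

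$$
\mathbb E\operatorname{tr}e^{H+tgg^\top}\le(1+\kappa(t))\operatorname{tr}e^H\le e^{\kappa(t)}\operatorname{tr}e^H,
\qquad
\kappa(t)=\frac{(1-2t)^{-r/2}-1}{r}.
$$

Integrating out $g_m,\dots,g_1$ in turn, we obtain

$$
\mathbb E\operatorname{tr}e^{tmA}\le r\,e^{m\kappa(t)}\qquad\text{for all }t<1/2 .
\tag{8}
$$

Now set $b=r+2$ and $t=\epsilon/b<1/2$. The trace of a positive definite matrix is at least each of its eigenvalues. Hence Markov's inequality and (8), applied at $t$ and at $-t$, give

$$
\Pr\Big[\lambda_{\max}(A)>\tfrac1{1-\epsilon}\Big]\le r\,e^{m\left(\kappa(t)-\frac{t}{1-\epsilon}\right)},
\qquad
\Pr\big[\lambda_{\min}(A)<1-\epsilon\big]\le r\,e^{m\left(\kappa(-t)+t(1-\epsilon)\right)} .
$$

We have $\kappa(0)=0$ and $\kappa'(s)=(1-2s)^{-b/2}$. Bernoulli's inequality [8] states that $(1+x)^p\ge1+px$ for $x>-1$ and $p\notin(0,1)$. For $0\le s\le t$, it gives $\kappa'(s)\le1/(1-bs)$ and $\kappa'(-s)\ge1-bs$. Since $0\le bs\le\epsilon<1$ in this range,

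$$
\begin{aligned}
\kappa(t)-\frac{t}{1-\epsilon}
&\le\int_0^t\frac{bs-\epsilon}{(1-bs)(1-\epsilon)}\,ds
\le\int_0^t(bs-\epsilon)\,ds=-\frac{\epsilon^2}{2b},\\[4pt]
\kappa(-t)+t(1-\epsilon)
&=\int_0^t\big(1-\epsilon-\kappa'(-s)\big)\,ds
\le\int_0^t(bs-\epsilon)\,ds=-\frac{\epsilon^2}{2b}.
\end{aligned}
$$

Each of the two probabilities is therefore at most $r\,e^{-m\epsilon^2/(2b)}$, and adding them proves the claim. ∎

### A.4 Proof of Theorem 1

Under (7), the probability in Proposition 2 is at most $\delta$. Outside that event, Proposition 1 gives the error bound. Finally, $2(r+2)\le3(r+1)$ for $r\ge1$, so the condition in (1) with $c_0=1/3$ or $c_0=1/4$ implies (7). ∎
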